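# Semi-obnoxious Location on Planar Networks: Efficient Points in Subquadratic Time and a Conditional Quadratic Lower Bound for the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-obnoxious facility is to be placed anywhere on an undirected network under median, anti-median, center and anti-center objectives. The standard methods inspect all breakpoints of these functions, and even a planar network with $n$ nodes can have order $n^2$ of them.

For planar networks with integer data and any fixed number of objectives of these four types, we give a Monte Carlo algorithm that finds an efficient location meeting given aspiration levels in $\tilde O(n^{5/3})$ time. The same bound holds for testing whether a location is efficient. It also holds for the weighted absolute center problem, for which no truly subquadratic algorithm on planar networks seems to have been known. In contrast, under the Strong Exponential Time Hypothesis, the efficient set of one median and one anti-median objective on a planar network cannot be computed in $O(n^{2-\varepsilon})$ time. It is already this hard to decide whether the set equals one given edge.

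Keywords: Multicriteria, Semi-obnoxious, Facility Location, Absolute Center, Planar Networks, Conditional Lower Bounds.

## 1 Introduction

An airport or a waste plant should be easy to reach, but nobody wants to live next to it. Hamacher, Labbé, Nickel and Skriver [14], building on Hamacher *et al.* [13], model this conflict by several pull and push objectives on a network with $n$ nodes and $m$ edges. They cut the edges into subedges on which all objectives are linear. This gives the efficient set in $O(Qm^2n^2)$ time for $Q$ sum objectives, and in $O(mn\log n)$ time for two. They extend the method to center objectives, and see little prospect of a better approach when the two kinds are combined.

The networks behind such models are usually planar or nearly so, but the number of subedges can still be of order $n^2$. We ask whether it is necessary to look at all of them.

The question arises already for one objective. For the absolute center of Hakimi [12], the algorithm of Kariv and Hakimi [16] takes $O(n^2\log n)$ time on planar networks. The anti-median method of Church and Garfinkel [8] also examines order $mn$ candidates. If the facility must be at a *node*, the unweighted center and median of a planar network can be found in subquadratic time, see Cabello [6] and Gawrychowski *et al.* [11]. Zheng and Prigan [20] give a recent improvement for node eccentricities. For points on edges, Cabello *et al.* [7] compute the diameter and mean distance in subquadratic time when the treewidth is bounded or the number of faces is small. They also explain why the planar methods are hard to adapt to a source that moves along an edge.

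We show that, on planar networks, the answer depends on what is asked for.

* **One efficient point.** For integer data and a fixed number of objectives of the four types in [14], an efficient point satisfying given bounds can be found with high probability in $\tilde O(n^{5/3})$ time (Theorem 2). To our knowledge, a bound $O(n^{2-\varepsilon})$ is new even for the unweighted absolute center.
* **All efficient points.** Under the Strong Exponential Time Hypothesis (SETH), the exponent of the bicriteria algorithm in [14] is optimal on planar networks, for one push and one pull sum objective (Theorem 3). The same lower bound holds for the median with positive and negative weights, which Burkard and Krarup [5] solve in linear time on a cactus.

The main difficulty in the first result is the center objective, which can have order $n^2$ local minima. We show that they lie on $O(n)$ curves running across the edges, and we minimize along each curve without tracing it. The curves form a farthest-site Voronoi diagram. Aronov *et al.* [3] proved that such diagrams have linearly many cells on polyhedral surfaces, and constructed them explicitly to find a center. Our implicit construction uses the randomized incremental scheme of Clarkson and Shor [9], see also Mehlhorn *et al.* [17]. The use of bisectors as dual cycles, and their preprocessing for pairs of boundary nodes, come from [6, 11]. Encoding a matrix in grid distances, as our lower bound does, is an idea of Abboud and Dahlgaard [2]. Abboud *et al.* [1] give conditional lower bounds for other static planar problems.

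Section 2 contains the model and the results we quote. Center objectives are treated in Section 3 and general mixtures in Section 4. Section 5 gives the lower bound, and Section 6 concludes. The headings use the classification scheme described in [14].

## 2 Problem formulation and definitions

Let $G=(\mathcal V,\mathcal E)$ be a simple, connected, undirected planar network with nodes $v_1,\dots,v_n$. The lengths $l(e)$ and weights $w_i^q$ are positive integers not exceeding $U$. A **point** $x=(e,t)$ on $e=(u,v)$ lies $t\in[0,l(e)]$ units from $u$, so that

$$d(x,v_i)=\min\{d(u,v_i)+t,\ d(v,v_i)+l(e)-t\}. \tag{1}$$

We minimize $f=(f^1,\dots,f^Q)$, where each $f^q$ has one of the following forms.

| | Pull | Push |
|---|---|---|
| Sum | median $\sum_i w_i^q d(x,v_i)$ | anti-median $-\sum_i w_i^q d(x,v_i)$ |
| Extreme value | center $\max_i w_i^q d(x,v_i)$ | anti-center $-\min_i w_i^q d(x,v_i)$ |

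**Definition 1** *A point $x'$ **dominates** $x$ if $f(x')\le f(x)$ componentwise and $f(x')\ne f(x)$. A point that is not dominated is **efficient**. The set of efficient points is $\mathcal X_{Par}$.*

A rational number is **short** if its numerator and denominator are bounded by $(nU)^{O(1)}$ in absolute value. The symbol $\tilde O$ hides powers of $\log(nU)$. **With high probability** means with failure probability at most $(nU)^{-c}$, for a constant $c$ of our choice.

### 2.1 Example

Join two nodes by $p+1$ paths of length $p$. Divide one path into unit edges, and give each of the others a single inner node at an integer position. Then $n=2p+1$. At position $t$ on any of the latter $p$ paths, the unweighted center function equals $p$ minus the distance from $t$ to the nearest integer. It therefore has at least $p^2$ local minima.

### 2.2 Known results

We use the following four results.

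* **(K1)** An undirected planar network can be preprocessed in $\tilde O(n^{4/3})$ time so that any node-to-node distance is reported in $\tilde O(1)$ time [4].
* **(K2)** In $\tilde O(n^{5/3})$ time one can compute, for every node of a planar network, the maximum and the sum of its distances to all nodes [11].
* **(K3)** In $O(n\log n)$ time a planar graph can be divided into $O(n/r)$ regions covering all edges. Each region has $O(r)$ vertices, of which $O(\sqrt r)$ are shared with other regions [10].
* **(K4)** If $M$ elements receive independent uniform costs from $\{1,\dots,N\}$, a given nonempty family of subsets has a unique cheapest member with probability at least $1-M/N$ [18].

For a plane triangulation we apply (K3) with $r=\lceil n^{2/3}\rceil$ to the dual graph, and assign each triangle to one region containing it. This gives $O(n^{1/3})$ **pieces** with $O(n^{2/3})$ triangles each. An edge between different pieces is a **boundary edge**, and its ends are **boundary nodes**. Since the dual is cubic, each piece has $O(n^{1/3})$ boundary edges and nodes. All triangles around a non-boundary node belong to one piece.

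## 3 Center objectives – $1/G/\text{planar}/d(\mathcal V,G)/\max$

Bounds on center objectives require the facility to lie in an intersection of balls. The other objectives will restrict it to certain subedges. This section proves the following.

**Theorem 1** *Suppose we are given a planar network $G$, a nonempty set $K\subseteq\mathcal V$ with short radii $\rho_k$, and $O(n)$ closed subedges with short endpoints. In $\tilde O(n^{5/3})$ time we can, with high probability, find a point $x$ on one of these subedges with $d(x,k)\le\rho_k$ for all $k\in K$, or decide that there is none.*

We call the nodes of $K$ **sites**, and put

$$\phi_k(x)=d(x,k)-\rho_k,\qquad \Phi(x)=\max_{k\in K}\phi_k(x).$$

Site $a$ is **nearer** than $b$ at a node $v$, and $b$ is **farther**, if $\phi_a(v)<\phi_b(v)$.

### 3.1 Normalization and local minima

Let $\mu_I$ be the minimum of $\Phi$ on a given subedge $I$ of $e=(u,v)$. By (1), it is the value of some $\phi_k$ at an end of $I$, or has the form $(\phi_a(u)+l(e)+\phi_b(v))/2$. Its denominator is thus at most a computable integer $D=(nU)^{O(1)}$, so $\mu_I\le0$ or $\mu_I\ge1/D$.

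It suffices to find a subedge whose value exceeds the least value by less than $1/D$. That subedge can be checked exactly by two shortest path computations and a sorting of the intervals forbidden by the sites.

Put $\eta=1/(10D)$ and modify the instance as follows.

1. Move the ends of each subedge outwards by at most $\eta$, within its edge, to distinct multiples of $\eta$. Make them nodes, and **mark** the edges that the subedges cover.
2. Complete the network to a simple plane triangulation, using unmarked edges of integer length greater than the total length. We may assume that it has at least four nodes.
3. Let $M$ be the number of edges, let $N=(nU)^{O(1)}$ be large, and put $\eta'=\eta/(2MN)$. Add to each length an independent uniform element of $\{\eta',2\eta',\dots,N\eta'\}$.
4. For each site $k=v_i$, replace $\rho_k$ by $\eta'(\lfloor\rho_k/\eta'\rfloor+i/(n+1))$.

Each $\mu_I$ changes by at most $2\eta$. Hence it is enough to minimize $\Phi$ over the marked edges.

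Step 3 adds at most $\eta/2$ in total, so only formerly shortest paths can be shortest afterwards. By (K4), all shortest paths are unique with high probability. We now take $\eta'$ as the unit. Then the lengths are integers and no two radii differ by an integer, so no two sites tie at a node.

A **dart** $e=(u,v)$ is an edge oriented from its tail $u$ to its head $v$. Its reverse is $\bar e$.

**Definition 2** *The **bisector** $\beta(a,b)$ is the set of darts $(u,v)$ such that $a$ is nearer than $b$ at $u$, and $b$ is nearer than $a$ at $v$. A third site $c$ **hides** such a dart if $\phi_c(u)>\phi_a(u)$ and $\phi_c(v)>\phi_b(v)$. A dart $e=(u,v)$ of $\beta(a,b)$ is **visible** if no site hides it. Its **value** is $(\phi_a(u)+l(e)+\phi_b(v))/2$.*

**Lemma 1** *The minimum of $\Phi$ on $e=(u,v)$ is the least of $\Phi(u)$, $\Phi(v)$ and the values of $e$ in those bisectors in which it is visible.*

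**Proof:** Let $e$ be visible in $\beta(a,b)$. By (1),

$$\Phi(e,t)\le\max\{\phi_a(u)+t,\ \phi_b(v)+l(e)-t\}.$$

The two lines meet at some $t\in(0,l(e))$, because $\phi_a(u)<\phi_b(u)\le\phi_b(v)+l(e)$, and symmetrically. So the minimum is at most the value of $e$.

Conversely, suppose that the minimum $\mu=\Phi(e,t)$ is smaller than $\Phi(u)$ and $\Phi(v)$. List the sites whose pairs $(\phi_k(u),\phi_k(v))$ are componentwise maximal, by increasing first component. The first has $\phi_k(v)=\Phi(v)>\mu$, hence $\phi_k(u)+t\le\mu$. The last has $\phi_k(u)+t>\mu$.

There are therefore consecutive sites $a,b$ with $\phi_a(u)+t\le\mu$ and $\phi_b(v)+l(e)-t\le\mu$. Then $e\in\beta(a,b)$, with value at most $\mu$. A site hiding $e$ would give a maximal pair strictly between those of $a$ and $b$, so $e$ is visible. ■

The node values $\Phi(v)$ are obtained from (K2). Attach to each site $k$ a pendant edge of length $\Lambda-\rho_k$, with $\Lambda$ large. The largest distance from $v$ is then $\Lambda+\Phi(v)$. It remains to find the least value of a marked visible dart.

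### 3.2 Queries on shortest path trees

Let $T_a$ be the shortest path tree rooted at a node $a$, and let $T_a(s)$ be its subtree rooted at $s$. Traverse $T_a$ depth first. At each node, list all outgoing darts counterclockwise, beginning after the dart to the parent (at the root, with a fixed dart). Descend immediately after listing a dart to a child.

This orders all darts linearly. We call the order the **tour** $<_a$. The darts with tail in $T_a(s)$ form an interval of it.

**Lemma 2** *After $\tilde O(n^{4/3})$ preprocessing, with high probability each of the following takes $\tilde O(1)$ time for all arguments: counting the nodes on a shortest path, finding its $j$th node, finding its last boundary node, and comparing two darts in $<_a$.*

**Proof:** Given node labels $h(v)\in\{0,\dots,n\}$, apply (K1) to the lengths $(2n^2+1)l(u,v)+h(u)+h(v)$. Shortest paths do not change, and the new distance reveals the sum of the labels on the path. In this way we can count its nodes and its boundary nodes.

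To find a middle node we use random witnesses, as in Seidel [19]. For each $j\le\lceil\log_2 n\rceil$, take $O(\log(nU))$ labelings in which, independently, $h(v_i)=i$ with probability $2^{-j}$ and $h(v_i)=0$ otherwise.

Consider a shortest path with $p\ge3$ nodes, where $2^{j-1}<p\le2^j$. With probability bounded away from zero, exactly one of its nodes has a nonzero label, and that node leaves at most two thirds of the edges on either side. The label sum then names the node, and distances and node counts verify it. By a union bound, with high probability this succeeds for every path in some labeling.

Recursion now gives the $j$th node, and binary search on the counts gives the last boundary node. To compare two darts, find by binary search the last common node of the tree paths to their tails, and inspect the cyclic order there. ■

### 3.3 Bisectors

Given a set of sites, color each node by the nearest of them. If $u$ has color $a$ and $x$ is on the path from $a$ to $u$, then for any other site $b$ of the set,

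$$\phi_a(x)=\phi_a(u)-d(x,u)<\phi_b(u)-d(x,u)\le\phi_b(x).$$

Thus *the color class of $a$ is closed under taking ancestors in $T_a$*. It is connected, and it contains $a$ unless it is empty.

Let $a,b$ be two sites with nonempty classes $V_a,V_b$. The triangle to the left of a dart of $\beta(a,b)$ carries exactly one other such dart, its **successor**. Contracting the trees on $V_a$ and $V_b$ turns the bisector into a bundle of parallel edges. Hence the successor relation is a single cycle. It agrees with the cyclic order given by $<_a$, and the reversed darts occur in the opposite cyclic order in $<_b$. A **stretch** is a set of consecutive darts.

Now color by three sites $a,b,c$. A dart of $\beta(a,b)$ is hidden by $c$ exactly when neither end has color $c$. So this property changes between consecutive darts exactly when their common triangle has three colors. There are at most two such triangles, since three of them and the three color classes would give a planar $K_{3,3}$ minor. Therefore the darts hidden by $c$ form a stretch, which may be empty or the whole bisector.

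**Lemma 3** *The stretch of $\beta(a,b)$ hidden by $c$ can be determined in $\tilde O(n^{2/3})$ time.*

**Proof:** We first describe a search on a bisector of which one dart is known. Test all $O(n^{2/3})$ boundary edges for membership, and sort the darts found, together with the known ones, by $<_a$. Between two consecutive ones the bisector stays in one piece, so it can be followed in $O(n^{2/3})$ steps. In $\tilde O(n^{2/3})$ time we can thus find the two consecutive bisector darts that enclose a given dart in the cyclic tour. Given a hidden and a non-hidden dart, we can likewise find both three-colored triangles.

It suffices to find these triangles, a task symmetric in $a,b,c$. If there are none, we test a single dart of the bisector, found by binary search on the path from $a$ to $b$.

If one of the three sites does not have its own color, there is no three-colored triangle. Otherwise, binary search on the path from $a$ to $b$ gives an edge with differently colored ends. After renaming, it is a hidden dart of $\beta(a,b)$, and the node $c$ belongs to $V_a$. Take a dart $g$ with tail $c$. If $g\in\beta(a,b)$, it is not hidden and we are done. Otherwise, find the consecutive darts $e,e'$ of $\beta(a,b)$ that enclose $g$. If one of them is not hidden, we are again done.

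We claim that if both are hidden, then all darts are. Let $C$ be the cycle formed by $e$, $e'$, the path between their tails in $T_a$, and the path between their heads in $T_b$. By closure under ancestors, no node of $C$ has color $c$.

The tour restricted to $V_a$ follows the boundary of a thin neighborhood of the tree on $V_a$. This closed curve crosses $C$ only at $e$ and $e'$. One of its two parts passes the node $c$, and the other crosses all remaining darts of the bisector. So $C$ separates $c$ from these darts. The class of $c$ is connected and avoids $C$, and therefore contains none of their ends. ■

### 3.4 The visible darts lie on few curves

For the analysis we extend the comparison of sites from the nodes to the whole triangulated sphere. If $k$ is the $j$th nearest site of $K$ at node $v$, put $\psi_k(v)=4^{-j}$. Extend $\psi_k$ affinely over each triangle. At any point $z$, call $a$ nearer than $b$ if $\psi_a(z)>\psi_b(z)$. At nodes this agrees with the earlier meaning. The algorithm never computes $\psi$.

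**Lemma 4** *Let $z$ lie on a closed edge or triangle $\Delta$, and let $S$ be a set of at most four sites. If $a$ is a nearest site of $S$ at $z$, ties allowed, then $a$ is the nearest site of $S$ at some node of $\Delta$.*

**Proof:** Otherwise $\psi_a\le\frac14\sum_{b\in S\setminus\{a\}}\psi_b$ at the nodes of $\Delta$, and hence at $z$. This gives $\psi_a(z)\le\frac34\psi_a(z)$, which is impossible. ■

If $\beta(a,b)\neq\emptyset$, the points where $a$ and $b$ tie form a simple closed polygon $B(a,b)$ that crosses the darts of $\beta(a,b)$ in order. Lemma 4 has the following consequences.

* Four sites never tie, and three sites never tie on an edge.
* Where $B(a,b)$ crosses a dart, $c$ is farther than $a$ and $b$ exactly if $c$ hides the dart.
* By linearity, $a,b,c$ tie at one **triple point** in each three-colored triangle, and nowhere else. The part of $B(a,b)$ where $c$ is farther is empty, everything, or an open arc between the two triple points. Lemma 3 computes it.
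* At a triple point, a fourth site is farther exactly if it is not the nearest of the four at any node of the triangle.

The last fact orders the triple points of $B(a,b)$ within one triangle, and $<_a$ orders the triangles. So positions of triple points and dart crossings on $B(a,b)$ can be compared in $\tilde O(1)$ time.

For $S\subseteq K$, the **region** $F_S(a)$ is the open set where $a$ is the unique farthest site of $S$. An **arc** of $S$ is a connected component of the set of points of $B(a,b)$, for $a,b\in S$, at which no site of $S$ is farther. We say that the arc *belongs to* $a$ and $b$.

An arc is either the whole closed curve or ends at two triple points, called **junctions**. Three arcs meet at each junction, one for each pair of its sites. The visible darts of $\beta(a,b)$ are exactly those crossed by the arcs of $K$ on $B(a,b)$.

**Lemma 5** *Every nonempty region $F_S(a)$ is connected.*

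**Proof:** For $b\in S\setminus\{a\}$, let $N_b$ be the set of nodes at which $b$ is nearer than $a$. The region meets a closed edge or triangle $\Delta$ if and only if $\Delta$ has a node in every $N_b$. Necessity follows from linearity. For sufficiency, take the point $z\in\Delta$ with barycentric coordinates $\lambda/\psi_a(v)$, where $\lambda$ normalizes their sum. Then $\psi_a(z)\le3\lambda$, while $\psi_b(z)\ge4\lambda$ for all $b$.

The edges outside $T_a$ form a spanning tree $T_a^*$ of the dual graph. We claim that the triangles and non-tree edges with a node in $N_b$ form a subtree of $T_a^*$. If $v\in N_b$, then $T_a(v)\subseteq N_b$. Walk around $T_a(v)$, from one side of the parent edge, if any, to the other. The walk visits all triangles at $v$, and crosses only non-tree edges with an end in $N_b$. Since $N_b$ is connected and adjacent nodes share a triangle, the claim follows.

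If two triangles meet $F_S(a)$, the path between them in $T_a^*$ lies in all these subtrees. So every edge crossed by this path meets $F_S(a)$. The region is convex within each triangle, and is therefore connected. ■

A site $c\notin S$ **conflicts** with an arc belonging to $a$ if it is at least as far as $a$ at some point of the arc. It is then strictly farther at some point, because a tie cannot occur at a junction and the comparison changes sign at a tie.

**Lemma 6** *Suppose that $S$ has at least two nonempty regions. Let $a$ be a farthest site of $S$ at $z$, and let $c,h\notin S$, possibly equal, be at least as far as $a$ at $z$. Then some arc of $S$ belonging to $a$ conflicts with both $c$ and $h$.*

**Proof:** We may assume $z\in F_S(a)$. By Lemma 4, $a$ is the nearest of $a,c,h$ at a node $v$ of a triangle containing $z$. Move straight from $z$ to $v$, and then along $T_a$ to the node $a$. By linearity and closure under ancestors, $c$ and $h$ remain at least as far as $a$.

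The node $a$ is not in $F_S(a)$. Otherwise all other sites of $S$ would be nearer than $a$ at that node, hence at all nodes, and there would be only one region. The first point of our route outside $F_S(a)$ lies on the required arc. ■

Applying Lemma 6 to $\{a,b\}$ shows that if a whole curve $B(a,b)$ is an arc of $S$, then it is the only arc and there are only two regions. In all other cases the arcs, if any, form a cubic plane multigraph. By Lemma 5 it has at most $|S|$ faces. Euler's formula gives:

$$S\text{ has at most }3|S|\text{ arcs and at most }2|S|\text{ junctions.} \tag{2}$$

### 3.5 Constructing the arcs

We store an arc by its two sites and its two ends, in order. An end is given by a triangle and a third site.

**Lemma 7** *The arcs of $K$ can be computed in $\tilde O(n^{5/3})$ expected time.*

**Proof:** *Start.* Let $a$ be the farthest site at some node, and let $b$ be the farthest site at the node $a$. If $b=a$, there are no arcs. Otherwise apply Lemma 3 to $\beta(a,b)$ and every other site. If no dart is hidden, $B(a,b)$ is the only arc.

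If a dart $(u,v)$ is hidden, let $c$ be the site hiding it with largest $\phi_c(u)$. No site is farther than $c$ at both $u$ and $v$, so $F_K(c)\neq\emptyset$ by the proof of Lemma 5. Thus every set containing $S_0=\{a,b,c\}$ has at least three regions and no closed arc.

Compute the three arcs of $S_0$ and their lists of conflicting sites by Lemma 3. Then insert the remaining sites in random order. We maintain the list of each arc and, for each site, the arcs on whose lists it occurs.

*Inserting a site $c$ into $S$.* Let $\Gamma$ be the set of arcs in conflict with $c$. From each arc of $\Gamma$, remove the part where $c$ is farther. At most two parts remain, and their new ends are exactly the junctions involving $c$.

For each $a$ occurring in a new junction, sort its new junctions along $B(a,c)$. From a junction of $a,b,c$, an arc runs along $B(a,c)$, in the direction in which $b$ is nearer, up to the next junction. Since no arc is closed, this gives all arcs belonging to $c$.

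A site $h$ in conflict with a remaining part of $\gamma\in\Gamma$ is on the list of $\gamma$. If $h$ conflicts with a new arc on $B(a,c)$, then by Lemma 6 it is on the list of an arc of $\Gamma$ belonging to $a$. For each such candidate and curve, we compute once the part of the curve where $h$ is farther. Binary search then reports the new arcs that meet this part.

Each entry of a discarded list causes $O(1)$ calls to Lemma 3, and each new entry costs $\tilde O(1)$.

*Total length of the lists.* Let $S_j$ be the set after $j$ insertions. There are $O(n^4)$ possible arcs. One with $\ell$ sites strictly farther somewhere on it is an arc of $S_j$ with probability at most $(1-\ell/n)^j$. So, except with probability $O(n^{-3})$, all lists at every stage $j\ge1$ have length $O(n\log n/j)$.

Every arc created in step $j$ ends at a junction involving the inserted site. Given $S_j$, that site is uniform among $j$ sites. By (2), the expected number of arcs created is $O(1)$. The total length of all lists is always $O(n^3)$, so its expectation is

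$$O(n)+\sum_{j\le n}O(n\log n/j)=O(n\log^2n).$$

Lemma 3 now gives the time bound. ■

### 3.6 Minimizing along an arc

An arc may cross order $n$ edges. We split it into $O(n^{2/3})$ stretches, most of which also lie on a bisector of two boundary nodes.

Compute $T_s$ and its tour for every boundary node $s$. Say that a dart is *in* the piece $R$ if its left triangle is. For each piece $R$ and each ordered pair $s,s'$ of its boundary nodes, represent every dart $e=(u,v)$ in $R$ by the point

$$(p_1,p_2,p_3)=\big(d(s,u)-d(s',u),\ \ d(s,v)-d(s',v),\ \ \text{rank of }e\text{ in }<_s\big).$$

Give it the cost $d(s,u)+l(e)+d(v,s')$ if $e$ is marked, and $\infty$ otherwise. Store these points in a range tree, which returns the number of points and a cheapest point in any box in $\tilde O(1)$ time. There are $O(n)$ triples $(R,s,s')$ with $O(n^{2/3})$ points each. The preprocessing therefore takes $\tilde O(n^{5/3})$ time.

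**Lemma 8** *In any stretch of $\beta(a,b)$, a marked dart of least value, if there is one, can be found in $\tilde O(n^{2/3})$ time.*

**Proof:** Cut the stretch before each dart on a boundary edge. This gives $O(n^{2/3})$ **sections**, each in one piece. At most two pieces have $a$ or $b$ as a non-boundary node. We scan their sections dart by dart.

Consider a section in any other piece $R$, and let $e=(u,v)$ be its first unprocessed dart. Let $s$ be the last boundary node on the path from $a$ to $u$, and let $s'$ be the last one on the path from $b$ to $v$. Walking these paths backwards shows that $s$ and $s'$ exist and belong to $R$. They are distinct, since $s\in V_a$ and $s'\in V_b$.

Let $J$ consist of the darts $e'=(u',v')$ of the section, from $e$ onwards, that satisfy both

$$u'\in T_a(s),\ \ e\le_a e' \qquad\text{and}\qquad v'\in T_b(s'),\ \ \bar e'\le_b\bar e. \tag{3}$$

Subtrees are intervals of the tours. Hence each half of (3) describes a stretch of $\beta(a,b)$ beginning at $e$, and $J$ is such a stretch too. By Lemma 2, membership in $J$ can be tested in $\tilde O(1)$ time.

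Regard $s$ and $s'$ as sites with the functions

$$\sigma=\phi_a(s)+d(s,\cdot)\ge\phi_a,\qquad \sigma'=\phi_b(s')+d(s',\cdot)\ge\phi_b.$$

They never tie at a node, because $\delta=\phi_b(s')-\phi_a(s)$ is not an integer. For $(u',v')\in J$ we have

$$\sigma(u')=\phi_a(u')<\phi_b(u')\le\sigma'(u'),$$

and in the same way $\sigma'(v')<\sigma(v')$. So $J$ is contained in the bisector of $\sigma$ and $\sigma'$. Successors are determined by left triangles, so $J$ is also a stretch of this bisector beginning at $e$.

The darts of this bisector in $R$ are the stored points with $p_1<\delta<p_2$, in the cyclic order of $p_3$. Range counting lets us select the $j$th of them after $e$. Binary search with the membership test then finds the end of $J$.

For a marked dart in $J$, twice the value equals the stored cost plus $\phi_a(s)+\phi_b(s')$. At most two range queries thus give the best marked dart of $J$. We continue with the dart after $J$.

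Each such round takes $\tilde O(1)$ time. It stops at the end of a section, at the $<_a$-last bisector dart with tail in $T_a(s)$, or at the bisector dart with head in $T_b(s')$ whose reverse is $<_b$-first. For fixed $a,b$, each boundary node determines at most one dart of the latter two kinds. So there are $O(n^{2/3})$ rounds. ■

Algorithm 3.1:

1. Normalize the instance and build the structures of Sections 3.2 and 3.6.
2. Compute $\Phi$ at all nodes.
3. Compute the arcs of $K$.
4. For each arc, find a marked dart of least value among those it crosses.
5. Among these darts and the ends of marked edges, choose the best. Check an original subedge that gave rise to it exactly.

**Proof of Theorem 1:** Correctness follows from Section 3.1 and the description of the visible darts in Section 3.4. Steps 1 and 2 take $\tilde O(n^{5/3})$ time. We stop Step 3 after twice the expected bound of Lemma 7 and restart it, at most $O(\log(nU))$ times. Step 4 takes $\tilde O(n\cdot n^{2/3})$ time by (2) and Lemma 8. ■

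## 4 The $Q$ criteria case – $1/G/\text{planar}/d(\mathcal V,G)/(\sum,\sum_{obnox},\max,\max_{obnox})_{Par}$

The other three types of objective are concave or convex on each edge. They can be handled by (K2) and bisection.

**Lemma 9** *Let $f^q$ be a median, anti-median or anti-center objective, and let $y_q$ be short. On each edge, the set $\{f^q\le y_q\}$ consists of at most two closed subedges with short endpoints. All of them can be computed in $\tilde O(n^{5/3})$ time.*

**Proof:** By (1), $g=|f^q|$ is concave and piecewise linear on each edge, with integer coefficients of size $(nU)^{O(1)}$. This gives the first claim. It also shows that distinct breakpoints are at least $(nU)^{-O(1)}$ apart.

We next evaluate $g$ at $O(1)$ points per edge, all multiples of a common short number. First make these points nodes.

For a sum objective, fix a binary digit, and attach a pendant unit edge to every original node whose weight has this digit equal to one. The distance sum of $x$ grows by the sum of $d(x,v_i)+1$ over these nodes. So $O(\log(nU))$ applications of (K2) give all values of $g$.

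For an anti-center objective, triangulate with long edges and form pieces. For each boundary node $s$, compute the lower envelope of the lines $z\mapsto w_i^q(z+d(s,v_i))$. Let $x$ be a node of a piece $R$. A path from $x$ to a node outside $R$ passes a boundary node of $R$. Hence $g(x)$ is the least of

* the envelope values at $z=d(x,s)$, for the boundary nodes $s$ of $R$, and
* the numbers $w_i^qd(x,v_i)$, for the original nodes $v_i$ of $R$.

With (K1), all these evaluations take $\tilde O(n^{5/3})$ time.

Evaluating at a probe point and at sufficiently close points on both sides gives the linear pieces of $g$ next to the probe. We bisect on all edges simultaneously, using the sign of the slope. After $O(\log(nU))$ rounds, each edge has an interval containing a maximizer and at most one breakpoint. There $g$ is the minimum of two known lines, so a maximizer is found exactly. On both sides of it $g$ is monotone, and the same kind of bisection finds the ends of $\{f^q\le y_q\}$. ■

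We can now decide whether some point satisfies $f(x)\le y$, and find such a point. Intersecting the sets of Lemma 9 leaves at most $Q+1$ subedges per edge. The center objectives, if there are any, require

$$d(x,v_i)\le\rho_i:=\min\{y_q/w_i^q : f^q\text{ is a center objective}\},\qquad i=1,\dots,n.$$

This is the problem of Theorem 1. We call the combined procedure the **feasibility test**.

Algorithm 4.1:

1. If the feasibility test rejects $y$, report that no point satisfies $f(x)\le y$ and stop.
2. For $q=1$ to $Q$, replace $y_q$ by $\min\{f^q(x): f(x)\le y\}$.
3. Output a point $x$ with $f(x)\le y$.

**Theorem 2** *Fix $Q$. Let $G$ be an undirected planar network with positive integer lengths and weights at most $U$, and let each of the $Q$ objectives be a median, anti-median, center or anti-center objective. Let each aspiration level $y_q$ be short or $+\infty$. Algorithm 4.1 runs in $\tilde O(n^{5/3})$ time. With high probability, it either reports correctly that no point satisfies $f(x)\le y$, or returns an efficient point that minimizes $f$ lexicographically among these points.*

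**Proof:** Since $|f^q|\le n^2U^2$, infinite levels can be replaced by this number.

The set $\{f\le y\}$ is a finite union of closed subedges. Their ends are nodes or points where a nonconstant linear piece of some $f^p$ equals $y_p$. The minimum in Step 2 is attained at such an end or at a breakpoint of $f^q$. Since $Q$ is fixed, all levels therefore remain short. Each minimum is found by $O(\log(nU))$ bisection steps with the feasibility test, followed by continued fraction rounding. Theorem 1 and Lemma 9 give the time and probability bounds.

The output is a lexicographic minimum by construction. A point dominating it would be feasible and lexicographically smaller, so the output is efficient. ■

**Corollary 1** *Under the assumptions of Theorem 2, the following take $\tilde O(n^{5/3})$ time, with high probability of a correct answer: finding a weighted absolute center, minimizing one objective subject to short bounds on the others, and deciding whether a point $x=(e,t)$ with short $t$ is efficient.*

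**Proof:** The first two are special cases. For the third, take $y=f(x)$. Then $x$ is efficient exactly when the output has the same criterion vector. ■

## 5 Bicriteria case – $1/G/\text{planar}/d(\mathcal V,G)/(\sum_{obnox},\sum)_{Par}$

By Corollary 1, a single point can be tested in subquadratic time. We now show that, under SETH [15], a whole edge cannot.

SETH states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\delta)\nu})$ time. We use the version that includes randomized algorithms. The notation below is independent of Section 3.

**Theorem 3** *Assume SETH. For every $\varepsilon>0$ there is a constant $\kappa$ such that neither of the following problems can be solved in $O(n^{2-\varepsilon})$ time on planar networks of treewidth at most $\kappa$, with integer data of absolute value $O(n^3)$.*

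*(a) Compute the minimum of $\sum_iw_id(x,v_i)$ over all points $x$, for weights of arbitrary sign.*

*(b) For one anti-median and one median objective with positive weights, decide whether $\mathcal X_{Par}$ equals a given edge.*

**Proof:** We may assume $\varepsilon<1$. Choose $k$ for $\delta=\varepsilon/4$, and fix an integer $g\ge4k/\varepsilon$.

*Encoding the formula.* After padding, a $k$-CNF formula has $\nu=2gh$ variables. Write an assignment as $(A,B)$, where $A=(A_0,\dots,A_{g-1})$ and $B=(B_0,\dots,B_{g-1})$ consist of blocks of $h$ bits, read as integers.

Let $I_1,\dots,I_p$ be the $k$-subsets of $\{0,\dots,g-1\}$. Put each clause in a group $i$ such that its variables lie in the blocks $A_j,B_j$ with $j\in I_i$. Define

$$Z=2^{kh},\qquad \theta=(p+1)2^h,\qquad L=2Z\theta^g,\qquad M(A)=2Z\sum_jA_j\theta^j.$$

Let $\xi_i(A)\in[0,Z)$ be the concatenation of the blocks $A_j$, $j\in I_i$, and let $\xi_0=0$. For $i=0,\dots,p$ put $X_i(A)=iM(A)+\xi_i(A)$. Then

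$$X_i(A)+M(B)=\xi_i(A)+2Z\sum_j(iA_j+B_j)\theta^j \tag{4}$$

lies in $[0,L)$, and every digit $iA_j+B_j$ is less than $\theta$. For $i\ge1$, the remainder modulo $2Z$ gives the $A_j$ with $j\in I_i$. The digits then give the corresponding $B_j$.

For $i\ge1$ and an integer $z\in[0,L)$, put $\pi_i(z)=-4$ if this decoding of $z$ gives valid blocks that satisfy group $i$. Put $\pi_0(z)=-4$ if $z=M(B)$ for some $B$. Let all $\pi_i$ vanish at the other integers, and interpolate linearly. The function

$$H(A,\tau)=\sum_{i=0}^p\pi_i(X_i(A)+\tau),\qquad 0\le\tau\le L,$$

is linear between integer values of $\tau$. By (4), its minimum over $A$ and $\tau$ is $-4p-4$ if the formula is satisfiable, and at least $-4p$ otherwise.

For $y=-1,\dots,L$, define the integers

$$w_{iy}=-\tfrac12\big(\pi_i(y+1)-2\pi_i(y)+\pi_i(y-1)\big).$$

Since $\pi_i$ has bounded support,

$$\sum_yw_{iy}=\sum_yy\,w_{iy}=0,\qquad \pi_i(z)=-\sum_yw_{iy}|z-y|. \tag{5}$$

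*The network.* Take a grid with rows $i=0,\dots,p$ and one column for each $A$, in increasing order of $M(A)$. The first column is $A=0$. Vertical edges have length $4L$. Choose the horizontal lengths so that node $(i,A)$ lies $2M(A)+2X_i(A)<4L$ units from $(i,0)$ along its row.

Consecutive values of $M$ differ by at least $2Z$. So the horizontal lengths between two consecutive columns are positive and increase with $i$.

A shortest grid path from $(p,A)$ to $(i,0)$ does not enter a row with smaller index than $i$, as this costs two more vertical edges. Among the other rows, row $i$ is cheapest between every two columns. The grid distance is therefore

$$4(p-i)L+2M(A)+2X_i(A).$$

Put $N=100(p+1)L$ and add a node $o$ in the outer face. Join it to $(p,A)$ by a path $E_A$ of length $10N-2M(A)$, and to $(i,0)$ by a path $P_i$ of length $10N-4(p-i)L$. We call these paths spokes. Their lengths are at least $9.96N$. The network is planar, and every point is within $11N$ of $o$.

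On $P_i$, place a node $u_{iy}$ of weight $w_{iy}$ at $9N+y$ units from $o$. Let $x(A,\tau)$, for $-1\le\tau\le L+1$, be the point of $E_A$ at $N-\tau$ units from $o$.

The route from $x(A,\tau)$ to $u_{iy}$ through $o$ has length $10N+y-\tau$. The best route through the grid has length $10N+2X_i(A)+\tau-y$. Any route using a third spoke is longer than $11N$, and so is not shortest. Thus

$$d(x(A,\tau),u_{iy})=10N+X_i(A)-|X_i(A)+\tau-y|.$$

Let $F_0(x)=\sum_{i,y}w_{iy}d(x,u_{iy})$. By (5), $F_0(x(A,\tau))=H(A,\tau)$ for $0\le\tau\le L$. Also $d(o,u_{iy})=9N+y$, so $F_0(o)=0$.

*Excluding the other points.* Let $\omega=\sum|w_{iy}|$ and $C=22N\omega+1$. On each $E_A$, place nodes of weight $C$ at $\tau=0$ and $\tau=L$, and nodes of weight $-C$ at $\tau=-1$ and $\tau=L+1$. Let $W_A(x)$ be the weighted sum of the distances from $x$ to these four nodes.

On $E_A$ we have $W_A=-2C$ for $0\le\tau\le L$, and $W_A$ rises linearly to $0$ on the two adjoining unit edges. For any other point $x$, the function $\tau\mapsto d(x,x(A,\tau))$ is concave, which gives $W_A(x)\ge0$. If $x=o$, or $x=x(A',\tau')$ with $A'\ne A$, this function is affine and $W_A(x)=0$.

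Let $F_1=F_0+\sum_AW_A$. At $x(A,\tau)$ with $0\le\tau\le L$, it equals $H(A,\tau)-2C$. It increases outwards along the adjoining unit edges, since the slopes of $F_0$ are at most $\omega<2C$ in absolute value. Everywhere else $F_1\ge F_0>-C$. With $c=C+2p+1$ we obtain

$$\min F_1=-2c-2\ \text{ if the formula is satisfiable,}\qquad \min F_1\ge-2c+2\ \text{ otherwise.} \tag{6}$$

This is the reduction for (a). All nodes not mentioned have weight zero, and the total weight is zero.

*The efficient set.* Attach a path $o,o',o''$, where $(o,o')$ has length $1$ and $e^*=(o',o'')$ has length $46N$. Give $o$ the weight $-c$ and $o'$ the weight $c$. Let $F$ be the resulting weighted distance sum.

Then $F=F_1+c$ on the old network. Since $F_1(o)=0$ and the total weight is zero, $F$ falls linearly from $c$ to $-c$ along $(o,o')$, and $F=-c$ on $e^*$.

To a node of weight $w$, give the anti-median weight $\max\{-w,0\}+1$ and the median weight $\max\{w,0\}+1$. Then add the sum of all median weights to both weights of $o'$. The anti-median objective $f^1$ and the median objective $f^2$ satisfy $f^1+f^2=F$.

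The node $o'$ carries at least half of the median weight, so it minimizes $f^2$. Now let $x\notin e^*$. Moving from $x$ to $o''$ increases the distance to every other node by at least $23N$, and decreases the distance to $o''$ by at most $69N$. Since $o''$ has weight one, $f^2(o'')\ge f^2(x)$. Hence there is a point $x^*\in e^*$ with $f^2(x^*)=f^2(x)$.

If the formula is unsatisfiable, (6) gives $F(x)>-c$ for all $x\notin e^*$. Then $x^*$ dominates $x$, while the points of $e^*$ minimize $f^1+f^2$ and are efficient. So $\mathcal X_{Par}=e^*$. If the formula is satisfiable, some $x$ has $F(x)<-c$. Then $x$ dominates $x^*$, and $\mathcal X_{Par}\ne e^*$.

*Size.* The network has $n=\Theta(2^{(g+k)h})$ nodes and is built in $n\,\nu^{O(1)}$ time. Its lengths are $O(n)$ and its weights are $O(n^3)$. Deleting $o$ leaves the edge $e^*$ and a grid with $p+1$ rows and pendant paths. The treewidth is therefore at most $\kappa=p+2$.

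Finally,

$$(2-\varepsilon)(g+k)h\le(2-\varepsilon)(1+\varepsilon/4)\,gh\le(1-\varepsilon/4)\nu.$$

An $O(n^{2-\varepsilon})$ algorithm for (a) or (b) would thus contradict the choice of $k$. ■

## 6 Concluding remarks

On planar networks, efficient locations for a fixed number of sum and center objectives can be found without generating the breakpoints of the objectives. A decision maker who works with aspiration levels can therefore be given each exact answer in subquadratic time. Under SETH, no such saving is possible for the full efficient set of a push and a pull sum objective, or for their weighted sum. For these problems the $O(n^2\log n)$ bound obtained from [14] has the best possible exponent.

Our algorithm is randomized, its running time depends polylogarithmically on the size of the numbers, and it has not been implemented. We do not know whether the exponent $5/3$ is optimal. The lower bound concerns one pair of objectives, and we leave open the complexity of the efficient set for other pairs, such as median and center.
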